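# Learning Demand at One's Own Pace: An Exact Curvature Bound

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Each of $n\ge2$ Cournot producers forecasts the price and the slope of a random demand curve by averaging past observations. Their weights may differ and vary over time, but they remain comparable. The expected price curve $P$ and the industry's marginal revenue both have negative slope. We show that learning converges almost surely, for all convex costs and all such weights, if and only if the curvature $-QP''/P'$ never exceeds $(n+3)/(n+1)$. A violation at a single point permits a persistent learning cycle, in a market where common weights would lead to equilibrium. The same bound decides whether best-reply cycles can occur.

Key words: learning, Cournot oligopoly, demand curvature, best-reply cycles, stochastic approximation.

JEL classification: C72, D83, L13.

## 1. INTRODUCTION

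A set $I=\{1,\dots,n\}$ of firms, $n\ge 2$, supplies one market. Firm $i$ produces $q_i$ at convex cost $c_i(q_i)$ and receives the random price $P(\xi,Q)$, where $Q:=\sum_i q_i$. No firm knows the expected price curve $P(Q):=EP(\xi,Q)$. Flåm and Sandsmark (2000) let each firm keep a belief $p=(p_1,p_2)$ about the price and its slope, produce the quantity that solves

$$p_1+p_2q_i\in\partial c_i(q_i),\tag{1}$$

and then average the belief with the latest observation. They prove convergence to Cournot equilibrium under a divergence condition, which holds when $P$ is concave and costs are smooth. Their argument is planar, so all firms must share one belief and one sequence of weights. They point out that this is restrictive. *For which demand curves does the scheme still work when every firm chooses its own weights?*

The answer depends on the *curvature*

$$\kappa(Q):=-QP''(Q)/P'(Q).$$

Concave $P$ means $\kappa\le0$, and log-concave direct demand means $\kappa\le1$. We assume throughout that $\kappa<2$, which says that the industry's marginal revenue has negative slope (cf. Murphy et al., 1982). We prove that convergence is guaranteed, for all convex costs and all comparable weights, exactly when

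$$\kappa(Q)\le\frac{n+3}{n+1}\quad\text{for all }Q.\tag{2}$$

This criterion applies to each demand curve separately, and it includes the boundary case.

Earlier work covers the two ends of the range. When $\kappa\le1$, which is Novshek's (1985) condition, best replies slope down. Cycles are then excluded by the acyclicity and potential results of Kukushkin (2004, 2015), Dubey et al. (2006) and Jensen (2010). When demand has unit elasticity, so that $\kappa=2$, best replies may fail to settle; see Puu (1991) and Ghosh and Goldberg (2023). Dindoš and Mezzetti (2006) give a two-person game in which replies of opposite slopes prevent convergence.

In between, Ghosh (2026) proves convergence of continuous best-response dynamics for a broad class of aggregative games with non-monotone replies, provided the players' speeds stay in fixed ratios. He also notes that taking turns may destroy convergence. Condition (2) says exactly when this can happen in a Cournot market. Its sufficiency goes beyond strategic substitutes, and its necessity shows that Novshek's condition is the best one that does not involve $n$.

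Section 2 states and proves the main theorem. Section 3 treats common weights, constant elasticity and large industries. Section 4 carries the result over to best replies.

## 2. REPEATED INTERACTION WITH INDIVIDUAL WEIGHTS

Fix a nondegenerate compact interval $J\subset\mathbb R_+$ of aggregate outputs, with largest element $\bar Q$. The curve $P$ is $C^2$ on $J$, with $P'<0$ and $\kappa<2$. The shocks $\xi^t$ are independent and identically distributed. For $Q\in J$, the pair $[P(\xi,Q),\frac{\partial}{\partial Q}P(\xi,Q)]$ lies in a compact convex set $\mathbb P\subset\mathbb R_+\times(-\infty,0)$ and has mean

$$F(Q):=[P(Q),P'(Q)].$$

Costs are *admissible* if they are lower semicontinuous and convex, with nonempty effective domains in $\mathbb R_+$ whose sum lies in $J$. Expected profit is then strictly concave in own output.

For $p_2<0$, inclusion (1) has a unique solution $q_i(p)$. Monotonicity of $\partial c_i$ shows that $q_i(\cdot)$ is locally Lipschitz, and that the sets $\{p:q_i(p)\ge v\}$ and $\{p:q_i(p)\le v\}$ are convex. Let

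$$r_i(Q):=q_i(F(Q))$$

be the backward reply of Selten (1970) and Novshek (1985). Since $P+P'r_i\in\partial c_i(r_i)$, we have $(P+P'r_i)'\,r_i'\ge0$. Hence, almost everywhere,

$$r_i'\ \text{ lies between }\ 0\ \text{ and }\ r_iP''/|P'|-1.\tag{3}$$

Also, for nonnegative $q_i$ with sum $Q\in J$,

$$\sum_i\big(q_iP''(Q)/|P'(Q)|-1\big)^+\le(\kappa(Q)-1)^+<1.\tag{4}$$

The map $\sum_i r_i$ sends $J$ into itself. By (3) and (4), $\sum_i r_i(Q)-Q$ decreases strictly near each of its zeros. So it has exactly one zero $Q^*$, and $(r_i(Q^*))_{i\in I}$ is the unique Cournot equilibrium.

At stage $t$, firm $i$ holds a belief $p_i^t\in\mathbb P$ and produces $q_i^t=q_i(p_i^t)$. All firms observe the realized price and slope $\hat p^t$, and they update by

$$p_i^{t+1}=(1-\lambda_i^t)p_i^t+\lambda_i^t\hat p^t.\tag{5}$$

The weight $\lambda_i^t\in[0,1]$ may depend on the history preceding $\xi^t$. With $\Lambda^t:=\sum_i\lambda_i^t$, we require that almost surely, for some finite $M$,

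$$\sum_t\Lambda^t=\infty,\qquad\sum_t(\Lambda^t)^2<\infty,\qquad\sum_{t=s}^{s'}\Lambda^t\le M\Big(1+\sum_{t=s}^{s'}\lambda_i^t\Big)\ \text{ for all }i\text{ and }s\le s'.\tag{6}$$

The last condition is what we mean by *comparable* weights. It holds, for example, if the ratios $\lambda_i^t/\lambda_j^t$ are bounded.

**Theorem 1** (The exact scope of individual learning)

*(a) Suppose (2) holds on $J$. Then, for all admissible costs, all initial beliefs in $\mathbb P$ and all weights satisfying (6), almost surely $p_i^t\to F(Q^*)$ and $q_i^t\to r_i(Q^*)$ for every $i$.*

*(b) Suppose (2) fails at some point of $J$. Then there are admissible costs, linear on nondegenerate compact intervals, and a common initial belief with the following property. For each $\epsilon>0$ there are constants $\omega,N>0$ and deterministic weights $\lambda_i^t\in\{\frac{\omega}{t+N},\frac1{t+N}\}$ under which, with probability at least $1-\epsilon$, every firm visits both ends of its interval infinitely often.*

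### 2.1. A learning cycle

The example has one large firm and $n-1$ small ones. The small firms expand one after another and later withdraw in reverse order. This pattern resembles the stepwise charging of a capacitor (Svensson and Koller, 1994).

**Proof of Theorem 1(b).** Choose $Q_0$ interior to $J$ with $\kappa_0:=\kappa(Q_0)>1+2/(n+1)$. Take $d>2$ so close to $2$ that $(\kappa_0-1)(n-1+d)>d$. Let $s_1=\dots=s_{n-1}>0$ and $s_n:=1-(n-1)s_1$. For small $s_1$, the numbers $A:=\kappa_0s_n-1$ and $B:=1-\kappa_0s_1$ satisfy

$$0<A<1,\qquad A(n-1+d)>d,\qquad B(d-1)>1.$$

We can therefore choose $\theta_1,\dots,\theta_n$ with

$$Bj+1<\theta_j<B(j-1+d)\quad(j<n),\qquad d-A(n-1+d)<\theta_n<0.$$

Let firm $i$ produce $q_i=s_iQ_0+\delta x_i$, where $x_j\in[0,1]$ for $j<n$ and $x_n\in[0,d]$. Give it the unit cost $\gamma_i:=P(Q_0)+P'(Q_0)(s_iQ_0+\delta\theta_i)$. Put $X:=\sum_i x_i$. As $\delta\downarrow0$, marginal profit divided by $\delta|P'(Q_0)|$ converges uniformly to

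$$\theta_j-BX-x_j\quad(j<n),\qquad\qquad\theta_n+AX-x_n.$$

Starting from $x=(0,\dots,0,d)$, consider the following $2n$ moves, each across the mover's whole interval.

1. Firm $n$ goes down. Its limiting marginal profit is at most $\theta_n<0$.
2. Firms $j=1,\dots,n-1$ go up in turn. Theirs is at least $\theta_j-Bj-1>0$.
3. Firm $n$ goes up. Its own is at least $\theta_n+A(n-1+d)-d>0$.
4. Firms $j=n-1,\dots,1$ go down in turn. Theirs is at most $\theta_j-B(j-1+d)<0$.

These moves return to the starting point. Fix $\delta$ so small that the costs are admissible and the true marginal profits have these strict signs.

Output $q_i(p)$ is the projection of $z_i(p):=(p_1-\gamma_i)/|p_2|$ onto the firm's interval. Take the common initial belief $F(Q_0+\delta(n-1+d))$. By the sign in move 3, it places $z_n$ strictly above its interval. By the signs in move 4, and since $P$ decreases, it places every other $z_j$ strictly below its interval.

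Divide time into consecutive blocks, on each of which $\sum 1/(t+N)$ lies in $[\Theta,\Theta+1]$. Assign the $2n$ moves to the blocks cyclically. The mover gets weight $1/(t+N)$, and its rivals get $\omega/(t+N)$.

Let $\tilde p_i^t$ obey (5), from the same initial belief, with $F(Q^t)$ in place of $\hat p^t$. Consider the martingale $Y_i^t:=\sum_{s<t}\lambda_i^s(\hat p^s-F(Q^s))$. By induction, $p_i^t-\tilde p_i^t-Y_i^t$ is a convex combination of the vectors $-Y_i^s$, $s\le t$. Thus $|p_i^t-\tilde p_i^t|\le2\sup_s|Y_i^s|$. Write $z_i^t:=z_i(\tilde p_i^t)$. For any $\eta>0$, Doob's inequality shows that the event

$$|z_i(p_i^t)-z_i^t|\le\eta\quad\text{for all }i,t\tag{7}$$

has probability at least $1-\epsilon$ when $N$ is large. Moreover,

$$z_i^{t+1}-z_i^t=\lambda_i^t\,\frac{P(Q^t)+P'(Q^t)z_i^t-\gamma_i}{|\tilde p_{i,2}^{t+1}|},\tag{8}$$

and the fraction is bounded in modulus by a constant $C$.

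Suppose (7) holds, firm $i$ is due to go up to its top level $\bar q_i$, and its rivals are at their prescribed ends. While $z_i^t\le\bar q_i+4\eta$, we have $z_i^t\le q_i^t+4\eta$. For small $\eta$ the numerator in (8) is then at least $\eta$. Downward moves are symmetric. Fix such an $\eta$, small enough that each $z_i^0$ also lies at least $3\eta$ beyond its prescribed end.

The $z_i^t$ are bounded. So we can choose $\Theta$ such that the mover gets $4\eta$ beyond its target end within its block. If $C/N\le\eta$, it finishes the block at least $3\eta$ beyond that end. Next choose $\omega\in(0,1)$ with $2n(\Theta+1)C\omega\le\eta$. Until its next turn, the firm then stays at least $2\eta$ beyond that end, and by (7) its actual output stays at the end. Induction over the stages shows that, on the event (7), the $2n$ moves repeat forever. □

### 2.2. Rising replies

For the rest of Section 2 assume (2), written as $\kappa\le1+a$ with $a:=2/(n+1)$. Let $k$ be a primitive of $\kappa^-:=\max(-\kappa,0)$.

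**Lemma 1** (Only large firms have rising replies) *Let $r=r_i$, and let $x<y$ in $J$ satisfy $r(x)\le x$ and $r(x)<r(y)$. Put $\Delta:=y-x$ and $K:=k(y)-k(x)$. Then $r(y)/y<r(x)/x$. If $n=2$, then*

$$r(x)>y/4,\qquad r(y)-r(x)+K/4<2\Delta/3.$$

*If $n\ge3$, then with $\varepsilon_0:=1/(48\bar Q)$,*

$$r(x)>2x/3,\qquad r(x)>y/3,\qquad r(y)-r(x)+(1-a)K\le a\Delta-\varepsilon_0\Delta^2.$$

**Proof.** We compare with a firm that has linear cost. Put $q:=r(x)$, $\gamma:=P(x)+P'(x)q$ and $\rho(z):=(P(z)-\gamma)/|P'(z)|$. Then $\rho(x)=q$, and monotonicity of $\partial c_i$ gives $\rho(y)\ge r(y)>q$. As $P$ decreases, $\rho>0$ on $[x,y]$, so $x\ge q>0$. With $s:=\rho/z$ we have

$$\rho'=\kappa s-1\le a-(1+a)(1-s)-\kappa^-s,\qquad zs'\le as-1.\tag{9}$$

Since $s(x)\le1$, the share $s$ decreases strictly. This proves the first claim and gives $\rho'\le a$. Since $\rho$ rises somewhere, $s(x)>1/(1+a)$, and this is at least $2/3$ when $n\ge3$.

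Put $\sigma:=q/y<s(y)$. Let $b:=2/3$ if $n=2$ and $b:=1/2$ otherwise, so that $a\le b$. By (9), $(1-bs)z^{-b}$ is nondecreasing. Hence $h(\sigma)>h(q/x)$, where $h(u):=u^b(1-bu)$. The function $h$ increases up to $1/(1+b)$ and decreases afterwards, so $h(q/x)\ge h(1)=1-b$. Now

$$h(1/4)=\tfrac56\,4^{-2/3}<\tfrac13\quad(b=2/3),\qquad h(1/3)=\tfrac56\,3^{-1/2}<\tfrac12\quad(b=1/2).$$

Therefore $\sigma>1/4$ if $n=2$, and $\sigma>1/3$ if $n\ge3$.

On $[x,y]$ we have $s>\sigma$ and $1-s(z)\ge[x-q+(1-a)(z-x)]/y$. Integrating (9), with $w:=1-\sigma\ge\Delta/\bar Q$, we obtain

$$r(y)-r(x)+\sigma K\le\Delta\Big[a-\frac{1-a^2}{2}\,w\Big].\tag{10}$$

This settles $n=2$. For $n\ge3$ the bracket is at most $a-3w/8$, which suffices if $\sigma\ge1-a$. Otherwise multiply (10) by $(1-a)/\sigma>1$. Since $a\le1/2$ and $w<2/3$,

$$(1-a)\big(a-\tfrac38w\big)=a\sigma+a(w-a)-\tfrac38(1-a)w\le a\sigma+\tfrac14w^2-\tfrac3{16}w\le a\sigma-\tfrac1{48}w,$$

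and the claim follows. □

### 2.3. Adjustment paths

Time is now continuous. For a Lipschitz curve $q:\mathbb R\to\prod_i\operatorname{dom}c_i$, put $Q:=\sum_i q_i$ and $e_i:=r_i(Q)-q_i$. Call the curve an *adjustment path* if, for every $i$,

$$e_i\dot q_i\ge0\ \text{ a.e.},\qquad\liminf_{t\to-\infty}|e_i(t)|=0.$$

A *phase* of firm $i$ is a maximal open interval on which $e_i\ne0$. It is an *expansion* if $e_i>0$ and a *contraction* otherwise. Output $q_i$ is monotone on each phase.

Every phase contains times that tend to its left end and along which $e_i\to0$. Choose a cluster point $l$ of $Q$ along such times, and call it the *anchor* of the phase. At the left end, $q_i$ tends to $r_i(l)$, and $r_i(l)\le l$.

**Lemma 2** (Two firms) *If $n=2$, every adjustment path is constant.*

**Proof.** Let $\alpha_i:=\inf q_i$, $\beta_i:=\sup q_i$, $d_i:=\beta_i-\alpha_i$ and $S:=\alpha_1+\alpha_2$. Write $j$ for the rival of $i$. Take a time at which $q_i$ is nearly $\beta_i$. If it belongs to a contraction, go back until $e_i$ is nearly $0$; this cannot lower $q_i$. In the limit we find $y_i\in\beta_i+[\alpha_j,\beta_j]$ with $r_i(y_i)\ge\beta_i$. Likewise there is $x_i\in\alpha_i+[\alpha_j,\beta_j]$ with $r_i(x_i)\le\alpha_i$.

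Suppose $d_i>0$. Between $x_i$ and $y_i$ lies an interval $H_i$ on which $r_i$ runs from one end of $[\alpha_i,\beta_i]$ to the other without leaving it. There are two cases.

- If $y_i<x_i$, we take $H_i$ with $r_i$ falling across it. Then $H_i\subset[S+d_i,S+d_j]$, so $d_j>d_i$.
- If $x_i<y_i$, we take $H_i$ with $r_i$ rising across it. Then $H_i\subset[S,S+d_1+d_2]$. Lemma 1 gives $d_i<\frac23|H_i|$, so $d_j>0$. It also gives $\beta_i/(\beta_1+\beta_2)<\alpha_i/S$.

Thus both $d_i$ are positive, and neither case can apply to both firms. Say $r_1$ rises and $r_2$ falls. Since $|H_1|>d_1$, we have $H_1\supset[S+d_2,S+d_1]\supset H_2$. With $K:=\int_{H_1}\kappa^-$, Lemma 1 yields $d_1+K/4<\frac23(d_1+d_2)$, that is,

$$d_1+\tfrac34K<2d_2.$$

For $z\in H_2$, Lemma 1 also gives $r_2(z)\le\beta_2\le z-\alpha_1<3z/4$. By (3),

$$d_2\le|H_2|+\tfrac34K\le d_1-d_2+\tfrac34K.$$

The last two displays contradict each other. □

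**Lemma 3** (Three or more firms) *If $n\ge3$, every adjustment path satisfies*

$$D:=\sum_i\int_{\mathbb R}e_i^2\,|\dot q_i|\,dt<\infty.$$

*If $Q(t)$ has one and the same limit at $-\infty$ and $+\infty$, then $D=0$.*

The proof uses areas under reply curves, as does the potential of Dubey et al. (2006). With falling replies every move loses area. Here a large firm can gain area, and we must show that its rivals lose at least as much.

**Proof.** Put $\phi(z):=z+k(z)$. Lemma 1 and (3) give two facts:

$$r_j(x)\le2x/3\ \Longrightarrow\ r_j(z)\le r_j(x)\ \text{ for all }z\ge x;\tag{11}$$

$$r_j(x)\le x\ \Longrightarrow\ r_j(z)\le z\ \text{ and }\ -r_j'(z)\le\phi'(z)\ \text{ for a.e. }z\ge x.\tag{12}$$

*Step 1: Gains and losses.* In an expansion of $i$, let the *record* $m_i(t)$ be the supremum of $Q$ over the phase up to time $t$. In a contraction, use the infimum. Let $Z_i(t)$ be the set of $z$ between $Q(t)$ and $m_i(t)$ at which $r_i(z)-q_i(t)$ has the strict sign of $e_i(t)$. Define

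$$\mu_i:=\int_{Z_i}d\phi,\qquad S_i:=\int_{Z_i}|r_i(z)-q_i|\,d\phi(z),\qquad g_i:=|e_i|\,\phi'(m_i)\,|\dot m_i|.$$

Outside phases, let these three quantities vanish. A *record time* is a time at which $\dot m_i\neq0$. There $m_i=Q$ and, almost everywhere, $\dot m_i=\dot Q$.

On each phase $S_i$ is Lipschitz, and differentiation from the right gives

$$\dot S_i=g_i-e_i\phi'(Q)\dot Q-\mu_i|\dot q_i|\quad\text{a.e.}$$

Also $S_i\ge0$, and $S_i\to0$ at a finite left end. Integrate over all phases within $[t_0,t_1]$ and sum over $i$. Since $\sum_i e_i=\sum_i r_i(Q)-Q$ depends on $Q$ alone,

$$\sum_i\int_{t_0}^{t_1}\mu_i|\dot q_i|\le\sum_i\int_{t_0}^{t_1}g_i+\sum_iS_i(t_0)+C|Q(t_1)-Q(t_0)|.\tag{13}$$

Here and below, $C$ denotes a constant independent of $t_0,t_1$.

*Step 2: One firm gains at a time.* The *reach* of a phase with anchor $l$ is $\Delta:=\sup_t|m_i(t)-l|$. Call the phase *driving* if $\Delta>0$. In other phases $g_i=0$.

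In a driving expansion, Lemma 1 applies to $l<Q(t)$ whenever that inequality holds. Hence $r_i(l)>2l/3$, and $q_i>Q/3$ throughout the phase. At a record time of a driving contraction, Lemma 1 applies to $Q(t)<l$, and so $q_i>2Q/3$.

Driving expansions of different firms cannot overlap. Indeed, along the times defining the anchor of the one that starts no earlier, the two shares would eventually sum to more than $1$. Two driving contractions cannot share a record time either. An expansion and a contraction have record times with opposite signs of $\dot Q$. So, up to null sets, distinct driving phases have disjoint sets of record times.

*Step 3: What the rivals lose.* Fix a driving phase of $i$, and let $\pm$ denote the sign of $e_i$. At its record times, divide the advance among all the firms by setting

$$b_j:=|\dot m_i|\,\frac{(\pm\dot q_j)^+}{\sum_h(\pm\dot q_h)^+}\le(\pm\dot q_j)^+.$$

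At other times let $b_j:=0$. Put $A_j:=\int b_j$, and $u_j(t):=2\int_t^\infty b_j$ for $j\ne i$. We claim that for $j\neq i$,

$$\mu_j\ge u_j\quad\text{a.e. on }\{b_j>0\}.\tag{14}$$

By Step 2, $q_j<2Q/3$ at record times. If also $e_j=0$, then $r_j$ is nonincreasing near $Q$ by (11). As $\dot e_j=0$ a.e. on $\{e_j=0\}$, this forces $b_j=0$ a.e. there. So, after discarding a null set, $\pm e_j>0$ wherever $b_j>0$.

Take two such times $t<t'$, and write $x:=Q(t)$ and $x':=Q(t')$. We shall show that both times belong to one phase of $j$, and that

$$\mu_j(t)\ge|x'-x|+|q_j(t')-q_j(t)|.\tag{15}$$

Each term on the right is then at least $\int_t^{t'}b_j$, and (14) follows on taking the supremum over $t'$. Let $l_j$ be the anchor of the phase of $j$ that contains $t'$.

*Suppose $i$ expands.* Up to $t'$ in the phase of $i$ we have $Q\le x'$ and $q_j<2Q/3$. If the expansion of $j$ began at a time $s$ inside that phase, (11) would give $r_j(x')\le r_j(Q(s))=q_j(s)\le q_j(t')$, contrary to $e_j(t')>0$. So it began no later than the phase of $i$, and

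$$r_j(l_j)\le q_j(t)\le q_j(t')<r_j(x').$$

If $l_j<x'$, Lemma 1 gives $r_j(l_j)>x'/3\ge l/3$. Then $Q\ge r_i(l)+r_j(l_j)>l$ throughout the phase of $i$ up to $t'$, which is impossible since $l$ is its anchor. Therefore $x'<l_j\le m_j(t)$.

Let $y$ be the first point of $(x',l_j]$ with $r_j(y)=q_j(t)$. By (11), $r_j>q_j(t)$ on $[x,x']$ as well, so $(x,y)\subset Z_j(t)$. At some $z\in(x',y]$ we have $r_j(z)=q_j(t')\le z$. Then (12) gives $\phi(y)-\phi(x')\ge q_j(t')-q_j(t)$, and (15) holds.

*Suppose $i$ contracts.* Now $r_j(x')<q_j(t')\le r_j(l_j)$ and $r_j(x')<2x'/3$. By (11), $r_j\le r_j(x')$ to the right of $x'$, so $l_j<x'$. But $Q\ge x'$ in the phase of $i$ up to $t'$. So the contraction of $j$ began earlier, $q_j(t)\le r_j(l_j)$, and $m_j(t)\le l_j$.

Let $y$ be the last point of $[l_j,x')$ with $r_j(y)=q_j(t)$. Then $(y,x)\subset Z_j(t)$. Applying (12) from $l_j$ gives $\phi(x')-\phi(y)\ge q_j(t)-q_j(t')$. Again (15) holds.

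*Step 4: What the driving firm gains.* Call a phase *regular* if $Q$ converges to the anchor at the left end. Only a phase unbounded to the left can be irregular, so there are at most $n$ irregular phases. There are none if $Q$ converges at $-\infty$.

Let the phase of Step 3 be regular, so that $\sum_jA_j=\Delta$. Put

$$v:=|m_i-l|,\qquad K:=|k(m_i)-k(l)|,\qquad\alpha(t):=\int_{-\infty}^tb_i.$$

Then $v$ increases from $0$ to $\Delta$, $K$ increases from $0$ to some $\bar K$, and $\alpha\ge(A_i-\Delta+v)^+$. At record times, Lemma 1 gives $|e_i|\le av-\alpha-(1-a)K-\varepsilon_0v^2$. Consequently, over the phase,

$$\int g_i+\frac{\varepsilon_0}3\Delta^3\le\int[av-\alpha-(1-a)K]\,(dv+dK).$$

On the right, $\int(av-\alpha)\,dv\le(a\Delta^2-A_i^2)/2$. For the other terms, use $\int K\,dv=\int(\Delta-v)\,dK$ together with

$$av-\alpha-(1-a)(\Delta-v)\le a\Delta-A_i.$$

They total at most

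$$(a\Delta-A_i)\bar K-\frac{1-a}2\bar K^2\le\frac{(a\Delta-A_i)^2}{2(1-a)}.$$

Adding the two bounds and inserting $a=2/(n+1)$, we arrive at

$$\int g_i+\frac{\varepsilon_0}3\Delta^3\le\frac{a(\Delta-A_i)^2}{2(1-a)}=\frac1{n-1}\Big(\sum_{j\ne i}A_j\Big)^2\le\sum_{j\ne i}A_j^2=\sum_{j\ne i}\int u_jb_j.\tag{16}$$

This is where the constant in (2) comes from.

*Step 5: The balance.* By Step 2 we may regard $u_j$ and $b_j$ as single functions on $\mathbb R$. They take the above values at the record times of the regular driving phases of firms other than $j$, and they vanish elsewhere. By (14),

$$U_j:=\mu_j|\dot q_j|-u_jb_j\ge0.$$

Insert (16) into (13) for each regular driving phase that meets $[t_0,t_1]$. Let $\delta$ be the diameter of $\{Q(t):t\notin(t_0,t_1)\}$. At most $2n$ of these phases extend beyond $[t_0,t_1]$, and their records advance by at most $\delta$ on either side of it. Their integrals of $u_jb_j$ outside $[t_0,t_1]$ therefore total at most $C\delta$. Also $S_i(t_0)\le C\delta$. Irregular phases contribute a bounded amount. Letting $t_0\to-\infty$ and $t_1\to\infty$, we see that

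$$R:=\sum_j\int_{\mathbb R}U_j+\sum_{\text{phases}}\Delta^3$$

is finite, and that $R=0$ if $Q$ has the same limit at both ends.

It remains to show that $D\le CR$. Since $\mu_j$ is bounded, (14) gives $\mu_j^2|\dot q_j|\le CU_j+u_j^2b_j$. Each regular driving phase contributes $\frac43A_j^3\le\frac43\Delta^3$ to $\int u_j^2b_j$. Thus $\sum_j\int\mu_j^2|\dot q_j|\le CR$.

Let $L$ be a Lipschitz constant for all the $r_i$, and consider any phase of any firm $i$. If $r_i=q_i$ somewhere between $Q$ and $m_i$, then $|e_i|\le L\mu_i$. Otherwise $\mu_i\ge|m_i-Q|$, and $q_i$ lies between $r_i(l)$ and $r_i(m_i)$. In that case $|e_i|\le L\mu_i+L\Delta$, and $q_i$ travels at most $L\Delta$ at such times. Over the phase, therefore,

$$\int e_i^2|\dot q_i|\le2L^2\int\mu_i^2|\dot q_i|+2L^3\Delta^3.$$

Summing over all phases gives $D\le CR$. □

### 2.4. Convergence

**Proof of Theorem 1(a).** Call a curve $(p_i):\mathbb R\to\mathbb P^n$ an *orbit* if it solves

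$$\dot p_i=\ell_i(t)\,[F(Q)-p_i],\qquad Q=\sum_jq_j(p_j),\tag{17}$$

for measurable $\ell_i\in[0,1]$ with $\int_s^{s'}\ell_i\ge(s'-s)/M-1$ whenever $s\le s'$.

Almost surely, every cluster point of (5) lies on an orbit. This is the usual argument of stochastic approximation; see Benaïm et al. (2005). By (6), the martingales $\sum_t\lambda_i^t(\hat p^t-F(Q^t))$ converge almost surely. Interpolate the beliefs on the clock $\sum_{s<t}\Lambda^s$, with $\ell_i=\lambda_i^t/\Lambda^t$. Along a subsequence of any sequence of time shifts tending to infinity, the beliefs converge locally uniformly and the $\ell_i$ converge weak\*. The limit satisfies the integral form of (17). So it suffices to show that every orbit has $p_i\equiv F(Q^*)$.

*Orbits generate adjustment paths.* For $t<t'$, the belief $p_i(t')$ is an average of $p_i(t)$ and the values of $F(Q)$ on $[t,t']$. The sets $\{q_i(p)\ge v\}$ and $\{q_i(p)\le v\}$ are convex, so $e_i\dot q_i\ge0$.

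Moreover, $p_i(t)$ is an average of the values of $F(Q)$ on $(-\infty,t]$. Suppose $e_i\ge\eta>0$ at all early times. Then $q_i$ has a limit $q^0$ at $-\infty$, and $r_i(Q)\ge q^0+\eta$ at those times. Averaging gives $q_i\ge q^0+\eta$ at all early times, which is absurd. The case $e_i\le-\eta$ is symmetric.

The averaging property also shows that an orbit with constant $Q$ has $p_i\equiv F(Q)$, and hence $Q=Q^*$. For $n=2$, Lemma 2 completes the proof.

Let $n\ge3$, and suppose first that an orbit has $D=0$. At almost every time with $\dot Q\ne0$, each firm has either $\dot q_i=0$, or $e_i=0$ and $\dot q_i=r_i'(Q)\dot Q$. By (3) and (4) this gives $\sum_i\dot q_i/\dot Q<1$, which is impossible. So $Q$ is constant and equals $Q^*$.

Now take any orbit. Each cluster point of $Q$ at $\pm\infty$ is attained on a limit of time shifts, and that limit is again an orbit. The integrand $e_i^2|\dot q_i|=e_i|e_i|\dot q_i$ is linear in $\dot q_i$, so its integrals over bounded intervals pass to the limit. Since $D<\infty$ by Lemma 3, the limit orbit has $D=0$. Thus $Q\to Q^*$ at both ends. The second part of Lemma 3 gives $D=0$ for the original orbit, and so $p_i\equiv F(Q^*)$. □

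## 3. EXAMPLES

### 3.1. Common weights

The cycle in Theorem 1(b) is caused by the difference in weights. To see this, we add a Dulac factor to the planar argument of Flåm and Sandsmark.

**Theorem 2** (Common weights need only $\kappa<2$) *Under the standing assumptions, let the costs be admissible and let all firms use the same weights, satisfying (6). Then $p_i^t\to F(Q^*)$ almost surely, whether or not (2) holds.*

**Proof.** The limit orbits now have $\ell_i\equiv1/n$, so all their beliefs coincide. Up to a change of time, they solve $\dot p=f(p)-p$ with $f(p):=F(\sum_i q_i(p))$. This field is locally Lipschitz on $\{p_2<0\}$ and has one rest point.

Almost everywhere, $0\le\partial q_i/\partial p_1\le1/|p_2|$ and $\partial q_i/\partial p_2=q_i\,\partial q_i/\partial p_1$. By (4), $\operatorname{div}f\le|P'|/|p_2|$. Therefore

$$\operatorname{div}\frac{f(p)-p}{|p_2|}=\frac{\operatorname{div}f-1-|P'|/|p_2|}{|p_2|}\le-\frac1{|p_2|}.$$

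The flow strictly contracts the measure $dp/|p_2|$. So $\mathbb P$ contains no periodic orbit and no homoclinic loop, since either would enclose an invariant region. By the Poincaré–Bendixson theorem, each orbit tends to the rest point in both directions of time. As it cannot be a loop, it is constant. □

### 3.2. Constant elasticity

Let demand have constant elasticity $\nu>1$, with $0\notin J$. Then $\kappa=1+1/\nu$, and convergence is guaranteed exactly when

$$n\le2\nu-1.$$

With elasticity $2$, three firms always learn the equilibrium, whereas four need not.

*A numerical illustration.* Let $P(\xi,Q)=1000\,\xi/\sqrt Q$ on $J=[100,111]$, where $\xi\in[\frac12,\frac32]$ has mean $1$. Four firms make the moves of Section 2.1, and total output runs through

$$105,\ 100,\ 102,\ 104,\ 106,\ 111,\ 109,\ 107,\ 105.$$

Table 1. Expected marginal revenue at the end of each move

| Firm | Output range | Unit cost | After going up | After going down |
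|---|---|---|---|---|
| 1 | [0, 2] | 98 | 98.044 | 97.590 |
| 2 | [0, 2] | 97 | 97.115 | 96.674 |
| 3 | [0, 2] | 96 | 96.212 | 95.783 |
| 4 | [100, 105] | 50.01 | 50.023 | 50.000 |

Each unit cost lies strictly between the two marginal revenues. By concavity, marginal profit has the required sign along every move, so the learning construction of Section 2.1 applies.

### 3.3. Many firms

The bound in (2) decreases to $1$ as $n$ grows. This gives a converse to the sufficiency of Novshek's condition.

**Corollary 1** (Log-concavity is necessary) *Under the standing assumptions, scheme (5) converges almost surely for every number of firms, all admissible costs, all initial beliefs and all weights satisfying (6) if and only if $P'(Q)+QP''(Q)\le0$ on $J$, that is, if and only if direct demand is log-concave.*

## 4. EXTENSIONS

Lemmas 2 and 3 do not mention beliefs, so they also apply to firms that know $P$ and revise their outputs one at a time. A *best-reply cycle* is a nonconstant finite sequence of output profiles that returns to its start, and in which each step takes one firm to its best reply.

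**Theorem 3** (Best-reply cycles) *Let $P$ be $C^2$ on $J$, with $P'<0$ and $\kappa<2$. Some $n$-firm oligopoly with admissible costs has a best-reply cycle if and only if (2) fails somewhere on $J$. The same holds if firms may stop partway to their best replies.*

**Proof.** If (2) fails, the $2n$ moves of Section 2.1 form a best-reply cycle.

Conversely, suppose (2) holds and a cycle exists. Traverse it periodically at unit speed. Shrink the domain of each firm that never moves to its fixed output, so that its $e_i$ vanishes identically. By strict concavity of profit, a moving firm has $e_i\dot q_i>0$ until it reaches its best reply. Each such firm moves both up and down, so its $e_i$ vanishes in every period. We thus obtain a nonconstant adjustment path with $D=\infty$, contrary to Lemma 2 or Lemma 3. □

Two questions are left open. The proof of Theorem 1(a) uses comparable weights, and we do not know whether that condition can be dropped. The cycle in Theorem 1(b) uses weights whose ratios vary over time, so it does not determine the bound for unequal weights in fixed ratios.
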